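# THE POSSIBLE ORDERS OF LINE SEARCH BY INTERPOLATING POLYNOMIALS USING FUNCTION VALUES ONLY

Claude

*Autonomous unpublished manuscript*

We determine the orders of convergence that can occur when a minimum is sought by sequentially fitting polynomials of degree $n\ge2$ to function values. The analysis is local. The function is of class $C^{n+2}$, with nonzero second and $(n+1)$st derivatives at the minimum. Tamir obtained an order $\sigma_n$ by assuming that the ratio of successive errors converges, and conjectured that this assumption is redundant. We show that the conjecture is false for every such function, but that the assumption holds, and the order is $\sigma_n$, outside a set of starting vectors of codimension one. The average orders of the exceptional sequences fill an interval lying strictly above $\sigma_n$. This interval is $[34^{1/11},\sqrt2]$ for quadratics, and it lies above the Golden Section Ratio for $n\ge4$.

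## Introduction

When derivatives are unavailable, a line search commonly replaces the objective by an interpolating polynomial and moves to the minimum of that polynomial. This paper concerns the basic unsafeguarded form of the procedure.

Let $f$ have a local minimum at $\alpha$, and fix $n\ge2$. Given $x_{k-n},\dots,x_k$, let $P$ be the polynomial of degree at most $n$ that agrees with $f$ at these points. The next iterate is the solution near $\alpha$ of

$$P'(x_{k+1})=0, \tag{1}$$

and the oldest point is discarded. Following Tamir [6], we call this the Sequential Polynomial Fitting Algorithm (SPFA).

The case $n=2$ was studied by Jarratt [3] and by Kowalik and Osborne [4]. For that case Brent [2, Ch. 3] proved that the average order is at least $1.3247\ldots$, and that this is the exact order under additional conditions on the starting points. For general $n$, Tamir [6, Theorem 1] showed that the order is the positive root $\sigma_n$ of

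$$C_n(x)=x^{n+1}-x^{n-1}-x^{n-2}-\dots-1, \tag{2}$$

provided that the ratio of successive errors has a finite limit. The roots $\sigma_n$ increase to $\tau=(1+\sqrt5)/2$. He conjectured that the proviso is redundant, and supported this with a heuristic argument for monotone, one-sided starting points [6, Appendix C]. The analysis was later extended to derivative data and to nonpolynomial interpolants [7], [1].

The obstacle is that the leading term of the error is a sum of $n+1$ products, which may cancel. We show that cancellation can recur forever, that it does so only in certain patterns, and that every such pattern occurs. This gives the order for almost every starting vector near $\alpha$ with no hypothesis on the iterates, and it identifies all the other possible average orders. We know of no earlier description of the exceptional sequences.

Our starting point is the classical error identity used in [6]. The growth rates defined below are weighted versions of the joint spectral radius of Rota and Strang [5] and of its lower analogue. The nested interval and covering arguments in the appendices are adapted from standard ones in hyperbolic dynamics.

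## Convergence and Convergence Orders

Write $e_k=x_k-\alpha$ and $d_k=-\ln|e_k|$. We use the same two measures of speed as [6].

DEFINITION. The *order* of a sequence converging to $\alpha$ is the supremum of the $t\ge0$ for which $|e_{k+1}|/|e_k|^t$ is bounded. Its *average order* is $\liminf d_k^{1/k}$.

*Assumption 1.* $f$ is of class $C^{n+2}$ near $\alpha$, with $f'(\alpha)=0$, $f''(\alpha)>0$ and $f^{(n+1)}(\alpha)\ne0$.

Starting points are taken in $J=(\alpha-L,\alpha+L)$. For small $L$ this is the setting of Assumption 1 of [6]. The further hypothesis made there, which we do not make, is the following.

*Assumption 2.* The ratio $e_{k+1}/e_k$ has a finite limit.

A sequence *terminates* if some iterate equals $\alpha$, or if two of $n+1$ consecutive iterates coincide. A nonterminating sequence is *regular* if $e_{k+1}/e_k\to0$, and *exceptional* otherwise.

The exceptional orders are described by $n$ nonnegative matrices. For $u\in\mathbb R^n$, extend the list $u_1,\dots,u_n$ by terms $v_1,\dots,v_n$, each equal to the sum of the $n$ terms before it. For $1\le j\le n$ let

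$$M_ju=\text{the last $n$ entries of }(u_1,\dots,u_n,\ v_j,\ v_1,\dots,v_j). \tag{3}$$

For a word $w=j_1\cdots j_m$ in the letters $1,\dots,n$, let $|w|=\sum(j_i+1)$. Let $N(w)$ be the sum of the entries of $M_{j_m}\cdots M_{j_1}\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Define

$$a_n=\liminf_{|w|\to\infty}N(w)^{1/|w|},\qquad b_n=\limsup_{|w|\to\infty}N(w)^{1/|w|}.$$

Our main result is

THEOREM 1. *Let $n\ge2$ and let Assumption 1 hold. For all sufficiently small $L$, the sequences generated by the SPFA from starting vectors in $J^{n+1}$ have the following properties.*

1. *Every nonterminating sequence converges to $\alpha$. A regular sequence has order and average order $\sigma_n$. An exceptional sequence violates Assumption 2 and has order at most $1$.*
2. *The starting vectors of regular sequences form an open set. Its complement in $J^{n+1}$ has Hausdorff dimension $n$, and hence Lebesgue measure zero.*
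3. *The set of average orders of exceptional sequences is exactly $[a_n,b_n]$. Each value is attained on a set of starting vectors of Hausdorff dimension $n$.*
4. *We have $\sigma_n<a_n\le b_n<2$. Moreover $a_2=34^{1/11}$, and for $n\ge3$, $a_n$ is the positive solution of*
$$\sum_{i=1}^n a^{-2\lceil i/2\rceil}=1. \tag{4}$$
*Finally $b_2=\sqrt2$, $b_3=\big((11+\sqrt{129})/2\big)^{1/5}$, and $b_n=2-(2\ln\frac43+o(1))/n$ as $n\to\infty$.*

Some values are listed below.

| $n$ | $\sigma_n$ | $a_n$ | $b_n$ |
|---|---|---|---|
| 2 | 1.3247 | 1.3779 | 1.4142 |
| 3 | 1.4656 | 1.5538 | 1.6206 |
| 4 | 1.5342 | 1.6529 | $<1.89$ |
| 5 | 1.5701 | 1.6826 | $<1.91$ |
| 6 | 1.5900 | 1.7087 | $<1.92$ |
| $\infty$ | $\tau$ | $\sqrt3$ | 2 |

Thus a nonterminating sequence satisfies Assumption 2 if and only if its average order is $\sigma_n$. No average order lies below $\sigma_n$ or strictly between $\sigma_n$ and $a_n$. For $n\ge4$, every exceptional sequence has average order greater than $\tau$.

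The rest of this section develops the proof. We take $\alpha=0$, so that $e_k=x_k$. The letter $C$ denotes constants depending only on $f$ and $n$.

For $X=(x_0,\dots,x_n)$ let $P_X$ be the interpolant, in the Hermite sense if nodes coincide. As $X\to0$, $P_X$ tends to the Taylor polynomial of $f$. Hence for small $X$, $P_X''$ is bounded below by a positive constant on a fixed interval about $0$, and $P_X'$ has exactly one zero $F(X)$ there. By the implicit function theorem $F$ is of class $C^1$.

Differentiate the identity $f(x)-P_X(x)=f[X,x]\prod_l(x-x_l)$ at $x=0$, where brackets denote divided differences. Also write $-P_X'(0)=F(X)H(X)$, with $H(X)=\int_0^1P_X''(tF(X))\,dt$. This gives

$$F(X)=U(X)\Big\{\sum_{i=0}^n\prod_{l\ne i}x_l+V(X)\prod_{l=0}^nx_l\Big\}, \tag{5}$$

where $U=(-1)^nf[X,0]/H$ and $V=-f[X,0,0]/f[X,0]$.

The function $U$ is of class $C^1$, and $A=U(0)\ne0$. The function $V$ is continuous. If $X^{(l)}$ denotes $X$ with $x_l$ omitted, then $x_lf[X,0,0]=f[X,0]-f[X^{(l)},0,0]$. It follows that $V$ is of class $C^1$ where all $x_l\ne0$, and that each $x_l\,\partial V/\partial x_l$ is bounded.

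Let $W_k=\{k-n,\dots,k\}$ and $\delta_k=\max_{l\in W_k}|x_l|$. Let $s_k$ be the second smallest of the numbers $|x_l|$, $l\in W_k$. By (5),

$$|x_{k+1}|\le C\delta_k^{\,n-1}s_k. \tag{6}$$

For small $L$ the iterates therefore stay in $J$, $\delta_k$ is nonincreasing, and $\delta_{k+n+1}\le C\delta_k^n\le\delta_k/2$. In particular $x_k\to0$.

If $p\in W_k$ and the other iterates indexed by $W_k$ are nonzero, then (5) can be written

$$x_{k+1}=U\cdot\Big(1+x_pV+\sum_{l\in W_k\setminus\{p\}}\frac{x_p}{x_l}\Big)\prod_{l\in W_k\setminus\{p\}}x_l. \tag{7}$$

Put $\eta=1/(4n)$ and $r_k=|x_k|/\min_{1\le i\le n}|x_{k-i}|$ for $k\ge n$. Call $p$ a *leader* if $r_p\le\eta/2$.

LEMMA 1. *Suppose that $x_0,\dots,x_{k+1}$ are nonzero, $r_k\le\eta/2$ and $r_{k+1}\le\eta$. Then $0<r_m\le\eta$ for all $m\ge k$, and $r_m\to0$.*

PROOF. If $0<r_m\le\eta$, then (7) with $p=m$ gives, for small $L$,

$$x_{m+1}=A\theta_m\prod_{i=1}^nx_{m-i},\qquad \tfrac23\le\theta_m\le\tfrac43. \tag{8}$$

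Suppose that $r_k,\dots,r_m\in(0,\eta]$, where $m\ge k+1$. Two applications of (8) give

$$0<r_{m+1}=|x_{m+1}/x_m|\le2|x_{m-1}/x_{m-1-n}|.$$

For $m=k+1$ the right side is at most $2r_k\le\eta$. For $m>k+1$ it is at most $2r_{m-1}r_{m-2}\le2\eta r_{m-1}$. Since $2\eta<1$, the lemma follows by induction. ∎

The next theorem describes every sequence that escapes Lemma 1. Each leader is soon cancelled by a later iterate, and the cancellation produces the next leader.

THEOREM 2. *An exceptional sequence has infinitely many leaders $p_1<p_2<\cdots$. Put $q_m=p_{m+1}-1$ and $\rho_m=x_{p_m}/x_{q_m}$, and call $j_m=q_m-p_m$ the $m$th lag. Then $1\le j_m\le n$ for large $m$. As $m\to\infty$, with $p=p_m$ and $q=q_m$,*

$$x_p=o(x_l)\qquad(p-n\le l<q,\ l\ne p), \tag{9}$$

$$x_k=(A+o(1))\prod_{l\in W_{k-1}\setminus\{p\}}x_l\qquad(p<k\le q), \tag{10}$$

$$\rho_m-\rho_m^*\to0,\qquad \rho_m^*=\begin{cases}-2&\text{if }(j_m,j_{m+1})=(n,1),\\-1&\text{otherwise.}\end{cases} \tag{11}$$

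PROOF. If there were only finitely many leaders, then $|x_k|\ge c(\eta/2)^k$ for some $c>0$. This contradicts $\delta_{k+n+1}\le C\delta_k^n$.

By Lemma 1, every leader $p$ satisfies

$$|x_{p+1}|>\eta|x_p|. \tag{12}$$

Thus $q>p$. Since $s_p=|x_p|/r_p$, (6) and (12) give $r_p=O(\delta_p)=o(1)$.

Let $(H_k)$ be the statement that $p\in W_k$ and $x_p=o(x_l)$ for all other $l\in W_k$. We have just proved $(H_p)$. Suppose that $(H_{k-1})$ holds, where $p<k\le\min(q,p+n)$. Then (7) gives (10) for this $k$. Since $n\ge2$,

$$x_k=o(x_l)\qquad(l\in W_{k-1}\setminus\{p\}). \tag{13}$$

As $k$ is not a leader, $x_p/x_k=O(1)$. Applying (7) once more and dividing by (10), we obtain

$$\frac{x_{k+1}}{x_k}=(1+o(1))\Big(1+\frac{x_p}{x_k}+o(1)\Big)\frac{x_k}{x_{k-n-1}}=o(1).$$

If $k<q$, then $k+1$ is not a leader, so

$$\min_{k+1-n\le l\le k}|x_l|=O(x_{k+1})=o(x_k).$$

By (13), this minimum can only be attained at $l=p$. Hence $k+1\le p+n$ and $x_p=o(x_k)$, so $(H_k)$ holds. By induction we obtain $q\le p+n$, (9), (10), and $\rho_m=O(1)$.

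Now apply (7) to $W_q$ with the index $p$, and to $W_{q+1}$ with the leader $q+1$. The quotient of the two formulas is

$$\frac{x_{q+1}}{x_{q+2}}=(1+o(1))\,(1+\rho_m+o(1))\,\frac{x_{q-n}}{x_p}. \tag{14}$$

The left side is bounded, by (12). If $j_m<n$, then $|x_{q-n}/x_p|\to\infty$ by (9), and so $\rho_m=-1+o(1)$.

If $j_m=n$, then $x_{q-n}=x_p$. When $j_{m+1}\ge2$, the left side of (14) is $o(1)$ by (9). When $j_{m+1}=1$, it equals $\rho_{m+1}$, which is $-1+o(1)$ by the case just treated. This proves (11). ∎

Two further results are needed. They are proved in Appendices A and C respectively.

THEOREM 3. *Let $L$ be small, let $x_0,\dots,x_{n-1}$ be distinct nonzero points of $J$, and let $j_1,j_2,\dots$ be any sequence in $\{1,\dots,n\}$. There is an $x_n\in J$ for which the SPFA generates an exceptional sequence with $p_1=n$ and lags $j_1,j_2,\dots$.*

THEOREM 4. *For small $L$, the starting vectors of terminating or exceptional sequences form a set of Hausdorff dimension at most $n$.*

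PROOF OF THEOREM 1. For a regular sequence, (8) gives

$$d_{k+1}=d_{k-1}+\dots+d_{k-n}+O(1).$$

The root $\sigma_n>1$ of (2) is simple, and the other roots have modulus at most $1$ [6, Appendix B]. By variation of constants, $d_k/\sigma_n^k$ has a limit. For a large constant $B$ we have $d_{k+1}-B\ge\sum_{i=1}^n(d_{k-i}-B)$. Since $d_k\to\infty$, induction from a late index shows that the limit is positive. Both orders therefore equal $\sigma_n$.

For an exceptional sequence, $x_p/x_{p-1}\to0$ along the leaders, while (12) holds. So the ratio of errors has no limit, and the order is at most $1$. This proves part 1.

A regular sequence satisfies $r_k,r_{k+1}<\eta/2$ for some $k$. These inequalities, and nontermination up to step $k+1$, persist under small changes of the starting vector. By Lemma 1 the perturbed sequence is regular. Part 2 now follows from Theorems 3 and 4, because a set whose projection to $\mathbb R^n$ contains an open set has dimension at least $n$.

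For an exceptional sequence, discard the initial terms so that all lags lie in $\{1,\dots,n\}$, and let $u^{(m)}=(d_{p_m-n},\dots,d_{p_m-1})$. Form $v_1,\dots,v_n$ from $u^{(m)}$ as in (3). By (10), $d_{p_m+i}=v_i+O(1)$ for $1\le i\le j_m$. By (11), $d_{p_m}=v_{j_m}+O(1)$. Thus

$$u^{(m+1)}=M_{j_m}u^{(m)}+O(1).$$

Rows of $M_j$ that copy an entry of $u$ carry no error, and all other rows have sum at least $2$. Hence for a large constant $B$,

$$M_{j_m}(u^{(m)}-B\mathbf 1)\le u^{(m+1)}-B\mathbf 1,\qquad u^{(m+1)}+B\mathbf 1\le M_{j_m}(u^{(m)}+B\mathbf 1).$$

Iterate these inequalities from an index at which $u^{(m)}\ge2B\mathbf 1$, and use (B.1) below to restore the initial letters. We find that $d_k/N(j_1\cdots j_m)$ lies between positive constants for $p_m\le k<p_{m+1}$ and $m$ large. In this range $k-|j_1\cdots j_m|$ is bounded. The average order is therefore

$$\liminf_{m\to\infty}N(j_1\cdots j_m)^{1/|j_1\cdots j_m|}\in[a_n,b_n].$$

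By Lemma B.1, every number in $[a_n,b_n]$ arises from some sequence of lags. Theorems 3 and 4 then give part 3. Part 4 is contained in Lemmas B.2–B.4. ∎

We close the section with an example. For $n=2$ and all lags equal to $1$, the iterates come in nearly symmetric pairs about $\alpha$. Each pair is at a distance comparable to the square of the previous distance, so the average order is $\sqrt2$ and the ratio of errors has the two limit points $0$ and $-1$. By part 2, such gains are destroyed by almost every perturbation of the starting vector. For $n\ge4$ we have not found a closed form for $b_n$.

## Appendix A. Existence of Exceptional Sequences

PROOF OF THEOREM 3. Regard each iterate as a continuous function of $t=x_n$. In this proof $o(1)$ denotes a quantity that tends to zero with $L$, uniformly in all other variables. Put $p_1=n$, $p_{m+1}=p_m+j_m+1$, and $z(p)=A\prod_{i=1}^nx_{p-i}$.

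We construct nested compact intervals $I_m$ with the following property. For $p=p_m$, the iterates $x_{p-n},\dots,x_{p-1}$ do not vanish on $I_m$, and the range of $x_p/z(p)$ on $I_m$ is exactly $[-\frac74,\frac14]$. The interval $I_1\subset J$ exists because $z(n)$ is a small nonzero constant.

Given $I_m$, write $j=j_m$ and $q=p+j$. Extend the list $x_{p-n},\dots,x_{p-1}$ by $z_1,\dots,z_j$, each equal to $A$ times the product of the $n$ terms before it. The $z_i$ are continuous and nonzero on $I_m$. We have $z_1=z(p)$, and each $z_i$ is $o(1)$ times each of its $n$ predecessors.

If $j=1$, the range of $x_p/z_j$ is $[-\frac74,\frac14]$. If $j\ge2$, then $z_1/z_j$ is large and of constant sign, so the range of $x_p/z_j$ contains $[-3,-\frac12]$. We can therefore choose a compact subinterval $I'$ on which this range is exactly

$$[-\tfrac32,-\tfrac12]\quad\text{if }j<n,\qquad[-3,-\tfrac12]\quad\text{if }j=n.$$

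On $I'$ we have $x_p=o(x_l)$ for $p-n\le l<p$, and $x_p=o(z_i)$ for $i<j$. Successive applications of (7) give $x_{p+i}=(1+o(1))z_i$ for $1\le i\le j$. One more application gives

$$\frac{x_{q+1}}{z(q+1)}=(1+o(1))\Big(1+\frac{x_p}{z_j}+o(1)\Big)\frac{x_{q-n}}{x_p}. \tag{A.1}$$

If $j<n$, the last factor is large and of constant sign on $I'$, so (A.1) takes large values of both signs. If $j=n$, the last factor is $1$, so (A.1) takes values $-2+o(1)$ and $\frac12+o(1)$. In both cases its range contains $[-\frac74,\frac14]$, and we can choose $I_{m+1}\subset I'$.

Take $t\in\bigcap I_m$. All iterates are nonzero, and each $p_m$ is a leader. For $p_m<k<p_{m+1}$ we have $|x_k|\ge|x_{p_m}|/4$, so $r_k\ge\frac14$ and $k$ is not a leader. Any two of $n+1$ consecutive iterates are either distinct starting points, or have different moduli, or have opposite signs. The sequence is therefore nonterminating. It is exceptional because $r_k\not\to0$, and it has the prescribed lags. ∎

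## Appendix B. The Exceptional Orders

In this appendix $u$ has positive entries with sum $S$. From the definition of the $v_i$,

$$v_1=S,\qquad v_{i+1}=2v_i-u_i,\qquad v_i\le v_{i+1}\le2v_i.$$

Hence $\mathbf 1$ and all vectors $M_ju$ lie in the cone

$$\mathcal K=\{u>0:\ u_i\le u_n\le2u_{n-1}\text{ for all }i\}.$$

Each $M_j$ multiplies the largest entry by at most $n2^n$. It also replaces at least the two oldest entries by new ones, each at least as large as all the old entries. After $n$ steps every entry has been replaced. So the entries of $M_{j_m}\cdots M_{j_1}\mathbf 1$ differ by a factor of at most $(n2^n)^n$. Consequently there is $c>0$ such that for all words $w,w'$,

$$cN(w)N(w')\le N(ww')\le N(w)N(w'). \tag{B.1}$$

LEMMA B.1. *For each $\theta\in[a_n,b_n]$ there is an infinite word whose prefixes $w$ satisfy $N(w)^{1/|w|}\to\theta$.*

PROOF. Suppose first that $a_n<\theta<b_n$. Choose words with $N(w^-)<\theta^{|w^-|}$ and $cN(w^+)>\theta^{|w^+|}$. Append $w^+$ whenever the current word has $N(w)\le\theta^{|w|}$, and append $w^-$ otherwise. By (B.1), $N(w)/\theta^{|w|}$ stays between positive constants.

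If $\theta$ is an endpoint, choose words $w_i$ with $|w_i|\to\infty$ and $N(w_i)^{1/|w_i|}\to\theta$. Concatenate them, repeating $w_i$ until the total length exceeds $i|w_{i+1}|$. In a long prefix, both the number of complete blocks and the length of the incomplete block are negligible relative to the total length. The claim follows from (B.1). ∎

LEMMA B.2. *$a_2=34^{1/11}>\sigma_2$ and $b_2=\sqrt2$.*

PROOF. Here $M_1=\mathbf 1\mathbf 1^T$ and $M_2=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. The word consisting of $k$ twos has $N=\phi_k$, where $\phi_0,\phi_1,\ldots=2,5,13,34,89,\dots$ are alternate Fibonacci numbers. If the ones in $w$ separate runs of $k_0,\dots,k_r\ge0$ twos, then

$$N(w)=\prod_i\phi_{k_i},\qquad|w|+2=\sum_i(3k_i+2).$$

So $a_2$ and $b_2$ are the infimum and supremum of $\phi_k^{1/(3k+2)}$.

The ratios $\phi_{k+1}/\phi_k$ increase to $\tau^2<2^{3/2}$, and $34/13<34^{3/11}<89/34$. Hence $\phi_k/2^{(3k+2)/2}$ is largest at $k=0$, and $\phi_k/34^{(3k+2)/11}$ is smallest at $k=3$. Both extreme values equal $1$. ∎

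LEMMA B.3. *For $n\ge3$, $a_n$ is the solution $a$ of (4), and $a>\sigma_n$.*

PROOF. The number $\sigma_n$ solves $\sum_{i=1}^n\sigma^{-(i+1)}=1$. Since $2\lceil i/2\rceil\le i+1$, with strict inequality for $i=2$, we have $a>\sigma_n$. Also $a$ increases with $n$ to $\sqrt3$.

Put $\lambda=a^2>2$, $\gamma_{-1}=\gamma_0=0$ and $\gamma_i=1+\gamma_{i-2}/\lambda$. For $i\ge1$ the $\gamma_i$ are nondecreasing and satisfy $1\le\gamma_i<\lambda/(\lambda-1)<2$. Equation (4) says that $\gamma_{n-1}+\gamma_n=\lambda$.

Let $\Phi(u)=\sum\gamma_iu_i$ and $\Phi_j=\Phi(M_ju)$. Since $M_1u=(u_3,\dots,u_n,S,S)$, we have $\Phi_1=\lambda\Phi(u)$. Words consisting of ones therefore give $a_n\le a$. It remains to prove

$$\Phi_j\ge a^{j+1}\Phi(u)\qquad(u\in\mathcal K,\ 2\le j\le n). \tag{B.2}$$

*The case $j=2$.* Put $g=2\gamma_{n-2}+\gamma_n-(a-1)\lambda$. Then $\Phi_2-a\Phi_1=\sum h_iu_i$, where

$$h_1=\gamma_{n-2}-(a-1)\lambda,\qquad h_2=g,\qquad h_i=g+\gamma_{i-3}-a\gamma_{i-2}\quad(i\ge3).$$

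Since $u_i\le u_n$, it suffices to show that $h_n$ is at least the sum of the moduli of the negative $h_i$. For $n=3,4,5$ this is seen from the values of $h$, which to two decimals are

$$(-0.34,\,2.08,\,0.52),\qquad(-0.78,\,1.58,\,-0.07,\,0.93),\qquad(-0.58,\,2.25,\,0.57,\,1.57,\,0.97).$$

For $n\ge6$ we have $1.708<a<1.733$ and $\gamma_i<1.53$. From $\gamma_n\ge\lambda/2$ and $\gamma_{n-2}=\lambda(\gamma_n-1)$ we get $g\ge\lambda(\lambda-a-\frac12)>2$. Thus $h_2,h_3>0$. For $i\ge4$ we have $\gamma_{i-2}\le\gamma_{i-3}+1/\lambda$, so

$$h_i>2-0.733\cdot1.53-1/a>0.$$

Finally,

$$h_1+h_n\ge\lambda\big((a-1)^2-\tfrac12\big)+\gamma_{n-3}\big(1-(a-1)(1+1/\lambda)\big)>0.$$

*The case $j\ge3$.* The entries of $M_{j-2}u$ have sum $v_{j-1}+v_{j-2}-u_{j-1}$. The vectors $M_ju$ and $M_1M_{j-2}u$ differ only in positions $n-1$, $n$ and, if $j<n$, $n-j$. Comparing them gives

$$\Phi_j-\lambda\Phi_{j-2}=\gamma_{n-j}(v_j-v_{j-2})+(\gamma_n-\gamma_{n-1})v_{j-2}+\gamma_{n-1}u_{j-1}-\gamma_nu_{j-2}. \tag{B.3}$$

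Let $j<n$. Then $v_{j-2}\ge u_{j-2}+u_{j-1}+u_n$, so

$$v_j-v_{j-2}=3v_{j-2}-2u_{j-2}-u_{j-1}\ge u_{j-2}+3u_n.$$

Hence $\Phi_j\ge\lambda\Phi_{j-2}+2u_n$, and (B.2) follows by induction for all $j<n$.

For $j=n$, (B.3) gives $\Phi_n\ge\lambda\Phi_{n-2}-2u_{n-2}$. If $n\ge5$, the preceding inequality with $j=n-2$ yields $\Phi_n\ge\lambda^2\Phi_{n-4}$, which suffices. If $n=4$, the listed values of $h$ give $\Phi_2\ge a\Phi_1+1.5u_2$, whence $\Phi_4\ge a^3\Phi_1$. If $n=3$, the right side of (B.3) is $-u_1+\sqrt2u_2+(\sqrt2-1)u_3$. This is nonnegative because $u_1\le u_3\le2u_2$. ∎

LEMMA B.4. *We have $b_n\le2(3/4)^{1/(n+1)}$ and $b_n=2-(2\ln\frac43+o(1))/n$. Also $b_3=\big((11+\sqrt{129})/2\big)^{1/5}$.*

PROOF. Since $v_i\le2^{i-1}S$, the entries of $M_ju$ have sum at most $\frac34\,2^{j+1}S$. This gives the upper bound.

For the lower bound let $n$ be large, $k=\lceil\log_2n\rceil$ and $j=n-k$. If $u$ is the image of a positive vector under $M_j$, then

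$$u_1+\dots+u_{k-1}\le u_{k+1}\le S/j.$$

Hence $\sum_l2^{-l}u_l\le\epsilon S$, where $\epsilon=1/j+2^{-k}$. It follows that

$$v_i=2^{i-1}\Big(S-\sum_{l<i}2^{-l}u_l\Big)\ge2^{i-1}(1-\epsilon)S.$$

So the entries of $M_ju$ have sum at least $(\frac34-o(1))2^{j+1}S$. Repeating the letter $j$ gives the asymptotic formula, since $j/n\to1$.

Now let $n=3$. Put $\kappa=(9+\sqrt{129})/12$ and $\beta=(1+6\kappa)^{1/5}$, and define

$$\varphi(u)=u_1+\kappa(u_2+u_3),\qquad\psi(u)=\beta^{-2}\varphi(M_1u).$$

Since $6\kappa^2=9\kappa+2$, direct substitution gives $\varphi(M_1M_2u)=\beta^5\varphi(u)$. Thus $b_3\ge\beta$ and $\psi(M_2u)=\beta^3\varphi(u)$. Also

$$\varphi(M_3u)=(1+3\kappa)u_1+(1+5\kappa)u_2+(1+6\kappa)u_3\le\beta^4\varphi(u).$$

To three decimals, $\varphi-\psi$ has coefficients $(-0.292,\,0.405,\,0.024)$. Hence $\varphi\ge\psi$ at $M_1u$ and at $M_3u$, whose second entries are at least their first.

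For $u\in\mathcal K$ we have $u_1\le2S/5$. Then $M_2u=(v_2,v_1,v_2)$ has $v_1\le\frac58v_2$, and so $\psi\ge\varphi$ at $M_2u$. Therefore, on $\mathcal K$, each $M_j$ multiplies $\max(\varphi,\psi)$ by at most $\beta^{j+1}$. This gives $b_3\le\beta$. ∎

## Appendix C. The Size of the Exceptional Set

Let $T(x_0,\dots,x_n)=(x_1,\dots,x_n,F(X))$, a $C^1$ map of $J^{n+1}$ into itself. We write $\dim$ for Hausdorff dimension.

LEMMA C.1. *For small $L$ and every $Y\subset J^{n+1}$, $\dim T^{-1}(Y)\le\max(n,\dim Y)$.*

PROOF. The Jacobian determinant of $T$ is $\pm\partial F/\partial x_0$. Put $\Omega(x)=\prod_{l=1}^n(x-x_l)$. Newton's form of the interpolant gives $\partial P_X/\partial x_0=f[x_0,X]\,\Omega$, and hence

$$\partial F/\partial x_0=-f[x_0,X]\,\Omega'(F)/P_X''(F).$$

The divided difference is nonzero, by Assumption 1.

When $x_1,\dots,x_n$ are distinct, $\Omega'$ has simple zeros $c_1,\dots,c_{n-1}$, which depend smoothly on the nodes. Each $c_i$ has derivative $1$ in the direction $(1,\dots,1)$. The derivative of $F$ in that direction is small, since $F$ is $C^1$ and $DF(0)=0$. So each set $\{F=c_i\}$ is a $C^1$ hypersurface.

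Away from these hypersurfaces and the hyperplanes $x_i=x_l$, the map $T$ is locally bi-Lipschitz. The lemma follows. ∎

PROOF OF THEOREM 4. The terminating starting vectors lie in countably many preimages of hyperplanes under powers of $T$. By Lemma C.1 they form a set of dimension at most $n$.

For small $\epsilon>0$, let $E(\epsilon)$ consist of the starting vectors of exceptional sequences with the following properties:

- $p_1=n$, and all lags lie in $\{1,\dots,n\}$;
- all iterates have modulus at most $\epsilon$;
- for every $m$, the ratios $|x_p/x_l|$ in (9) and the difference $|\rho_m-\rho_m^*|$ are at most $\epsilon$.

By Theorem 2, every exceptional starting vector lies in some $T^{-k}(E(\epsilon))$. By Lemma C.1, it suffices to find values of $\epsilon$ for which $\dim E(\epsilon)$ exceeds $n$ by arbitrarily little. All constants below are independent of $\epsilon$.

Fix $R\ge3$. Consider two sequences $x_k,\tilde x_k$ from $E(\epsilon)$ with the same lags $j_1,\dots,j_R$ and the same signs for $k<p_{R+1}$. Put

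$$\Delta_k=|\ln(x_k/\tilde x_k)|,\qquad D_m=\max_{k<p_m}\Delta_k\quad(1\le m\le R+1).$$

We repeatedly use the inequality $|y-\tilde y|\le\max(|y|,|\tilde y|)\,|\ln(y/\tilde y)|$ for numbers of equal sign.

Consider $U$ and $V$ evaluated at iterates with indices below $p_m$. The two values of $\ln|U|$ differ by at most $C\epsilon D_m$. The two values of $V$ differ by at most $CD_m$, as is seen by integrating the bound on $x_l\,\partial V/\partial x_l$ along a segment in logarithmic coordinates.

Let $p=p_m$, $q=q_m$ and $m\le R$. In formula (7) for $x_k$, where $p<k\le q$, the terms $x_pV$ and $x_p/x_l$ are $O(\epsilon)$. They differ between the two sequences by at most $C\epsilon D_{m+1}$. Taking logarithms and using induction on $k$, we get

$$\Delta_k\le CD_m+C\min(1,\epsilon D_{m+1})\qquad(p<k\le q). \tag{C.1}$$

Since $x_p=\rho_mx_q$ and $\frac12\le-\rho_m\le3$, we also have

$$\Delta_p\le\Delta_q+2|\rho_m-\tilde\rho_m|. \tag{C.2}$$

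In particular $D_{m+1}\le C(D_m+1)$.

Next let $m\le R-2$. Formula (7) for $x_{q+1}$ reads

$$1+\rho_m+\Big(x_pV+\sum_{l\in W_q\setminus\{p,q\}}\frac{x_p}{x_l}\Big)=\xi_m,\qquad\xi_m=\frac{x_{q+1}}{U\prod_{l\in W_q\setminus\{p\}}x_l}.$$

The expression in parentheses is $O(\epsilon)$, and its two values differ by at most $C\epsilon D_{m+1}$. There are two cases.

If $\rho_m^*=-1$, then $\xi_m$ and $\tilde\xi_m$ are $O(\epsilon)$ and have the same sign. The logarithms of their moduli differ by at most $CD_{m+2}$. Hence $|\rho_m-\tilde\rho_m|\le C\epsilon D_{m+2}$. This argument needs only $m\le R-1$.

If $\rho_m^*=-2$, then $p=q-n$ and $j_{m+1}=1$. Formula (7) for $x_{q+2}$ shows that $\xi_m$ is $\rho_{m+1}$ times a factor $1+O(\epsilon)$, whose two values differ by at most $C\epsilon D_{m+2}$. Since $\rho_{m+1}^*=-1$ for both sequences, the first case applies to $\rho_{m+1}$. Hence $|\rho_m-\tilde\rho_m|\le C\epsilon D_{m+3}$.

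Combining these bounds with (C.1) and (C.2), we find a constant $K$ such that, whenever $D_1\le1$,

$$D_m\le K^m\quad(m\le R+1),\qquad D_m\le KD_{m-1}+K\epsilon D_{m+2}\quad(2\le m\le R-1). \tag{C.3}$$

Take any $\Lambda\ge4K$, and choose $\epsilon$ so small that $K\epsilon\Lambda^2\le\frac14$. Let $Z=\max_{m\le R+1}\Lambda^{-m}D_m$. By (C.3), $\Lambda^{-m}D_m\le Z/2$ for $2\le m\le R-1$. The maximum is therefore attained at $m=1$, $R$ or $R+1$. With $h=(K/\Lambda)^R$, we conclude that

$$\Delta_n\le D_2\le\Lambda^2Z\le\Lambda^2\max(D_1,h). \tag{C.4}$$

Now use the coordinates $\ln|x_0|,\dots,\ln|x_n|$, and consider a part of $E(\epsilon)$ that is bounded in them. Cover the range of the first $n$ coordinates by $O(h^{-n})$ cubes of side $h$. The number of choices of lags and signs is $O(G^R)$, where $G=n2^{n+1}$. By (C.4), the points that share a cube and a choice of lags and signs form a set of diameter $O(\Lambda^2h)$.

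Letting $R\to\infty$, and taking a countable union of bounded parts, we obtain

$$\dim E(\epsilon)\le n+\frac{\ln G}{\ln(\Lambda/K)}.$$

Since $\Lambda$ may be arbitrarily large, the theorem follows. ∎

## References

1. Barzilai, J. and Ben-Tal, A., "Nonpolynomial and Inverse Interpolation for Line Search: Synthesis and Convergence Rates," *SIAM J. Numer. Anal.*, Vol. 19 (1982), pp. 1263–1277.
2. Brent, R. P., *Algorithms for Minimization without Derivatives*, Prentice-Hall, 1973.
3. Jarratt, P., "An Iterative Method for Locating Turning Points," *Computer J.*, Vol. 10 (1967), pp. 82–84.
4. Kowalik, J. and Osborne, M. R., *Methods for Unconstrained Optimization Problems*, Elsevier, New York, 1968.
5. Rota, G.-C. and Strang, G., "A Note on the Joint Spectral Radius," *Indag. Math.*, Vol. 22 (1960), pp. 379–381.
6. Tamir, A., "Line Search Techniques Based on Interpolating Polynomials Using Function Values Only," *Management Science*, Vol. 22 (1976), No. 5.
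7. Tamir, A., "Rates of Convergence of a One-Dimensional Search Based on Interpolating Polynomials," *J. Optim. Theory Appl.*, Vol. 27 (1979), pp. 187–203.
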